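\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rexp}{r_{\mathrm{exp}}}
\newcommand{\rdd}{r_{\mathrm{dd}}}
\newcommand{\eps}{\varepsilon}

\declaretheorem[name=Theorem, numberwithin=section]{theorem}
\declaretheorem[name=Lemma, sibling=theorem]{lemma}
\declaretheorem[name=Corollary, sibling=theorem]{corollary}

\title{The price of uniformity: symmetry, mixing \& a doubly logarithmic law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that must work on every diverse test distribution is best trained on uniform data, provided that all training distributions are equally easy to fit. This result of Loukas et al.\ sets aside inductive bias and sample size. We determine how much of it survives when both are taken into account. For every binary hypothesis class that is invariant under a transitive group, uniform training matches the best i.i.d.\ training distribution after oversampling by a factor $O(\log(\gamma/\rho))$. Here $\gamma$ is the entropy gap of the test distributions and $\rho$ is the risk, which is preserved up to a factor $1+o(1)$. A class of halfspaces shows that this much oversampling is necessary. The upper bound follows from a statement that needs no symmetry: if each of any number of sources identifies the target from $m$ examples, then every mixture of them does so from $O(m\log\log m)$ examples, and this is tight. For approximate learning, we also find the exact order of the accuracy that is lost by mixing.
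\end{abstract}

\section{Introduction}

Whoever assembles a training set has to decide where to draw it from. When little is known about the test data, the natural choice is to spread the examples evenly over the domain.

Loukas et al.~\cite{loukas} gave this choice a worst-case justification. They introduced the \textit{distributionally diverse (DD) risk}, the largest error over all test distributions whose entropy is within $\gamma$ of the maximum. They proved that uniform training is optimal for this risk, whatever the value of $\gamma$, if the learner reaches the same expected error under any training distribution. As they point out, the argument leaves out inductive bias and generalization from finitely many samples. With a hypothesis class and a sample budget, some distributions are more informative than others.

We ask how far their conclusion can be extended to this setting. It clearly fails if the hypotheses differ only on a small known region. The case of interest is that of a \textit{symmetric} class, which, like the DD risk itself, favors no input over another. One might then expect uniform training to remain optimal. For exact identification in linear classes this is true, by a recent theorem of Kova\v{c}evi\'c on matroids~\cite{kovacevic}. For general classes, standard arguments bound the loss in sample size only by a factor exponential in $\gamma$ or, for exact identification, logarithmic in the sample size. Appendix~\ref{app:related} discusses these and other connections.

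Section~\ref{sec:uniform} settles the question up to constants. Uniform training is \textit{not} optimal, even for a symmetric class of halfspaces. Yet for no symmetric class does it lose more than a factor logarithmic in the entropy gap, and the two bounds match.

Section~\ref{sec:mixing} explains why. The uniform distribution is the average of the translates of any other, and we prove that averaging good training distributions costs at most a doubly logarithmic factor in sample size. When the target is learned only approximately, averaging also costs some accuracy. A second construction shows that our bound on that cost is tight as well.

\section{Diverse risk under an inductive bias}

Let $\X$ be a finite domain with uniform distribution $u$. None of our upper bounds depends on $|\X|$. Logarithms are natural unless a base is shown, and $C$ and $c$ denote positive absolute constants. The inductive bias is a known class $\F\subseteq\{0,1\}^{\X}$ that contains the unknown target $f^*$. Following~\cite{loukas}, the expected and DD risks of a classifier $f$ under the zero-one loss are
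\begin{align*}
\rexp(f;q)=\PP_{x\sim q}\bigl(f(x)\neq f^*(x)\bigr),
\qquad
\rdd(f;\gamma)=\max_{q:\,H(q)\ge H(u)-\gamma}\rexp(f;q),
\end{align*}
where $H$ is the Shannon entropy. The DD risk is zero exactly when $f=f^*$.

We compare training distributions by what the best learner can do with them. We say that $p$ \textit{attains} a given risk with $m\ge1$ samples if some learner, for every $f^*\in\F$, turns $m$ independent draws from $p$ labeled by $f^*$ into a classifier of at most that risk, with probability at least $2/3$. The learner knows $p$ and $\F$, may be randomized, and may return any classifier. Let $n_p(\F;\gamma,\rho)$ be the least $m$ with which $p$ attains DD risk $\rho$.

The class $\F$ is \textit{symmetric} if some group $G$ of permutations acts transitively on $\X$ and satisfies $f\circ g\in\F$ for all $f\in\F$ and $g\in G$. Examples are parities, juntas and halfspaces on the Boolean cube, and any translation-invariant class on a finite group. The quantity we study is the \textit{price of uniformity}
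\begin{align*}
\mathrm{price}(\gamma,\rho)=\sup_{\X,\ \F\text{ symmetric}}\ \frac{n_u(\F;\gamma,2\rho)}{\min_p n_p(\F;\gamma,\rho)}.
\end{align*}
The factor $2$ in the numerator is only for convenience, as our upper bound needs much less room.

\section{Uniform is nearly optimal, but not optimal}
\label{sec:uniform}

This section bounds the price from above and then gives a class that meets the bound.

\subsection{Symmetry keeps the price logarithmic in the entropy gap}

\begin{restatable}{theorem}{thmupper}
\label{thm:upper}
Let $\F$ be symmetric, let $\gamma\ge1$ and $\rho\in(0,1)$, and suppose that $\Gamma=\gamma/\rho$ exceeds a sufficiently large absolute constant. If some distribution attains DD risk $\rho$ with $m$ samples, then the uniform distribution attains DD risk
\begin{align*}
\rho\left(1+\frac{3\log\Gamma}{\Gamma}\right)\qquad\text{with any}\qquad n\ge C\,m\log\Gamma
\end{align*}
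samples. If some distribution attains DD risk zero with $m$ samples, then the uniform distribution does so with any $n\ge C\,m\log\log(m+16)$ samples.
\end{restatable}

The proof is in Appendix~\ref{app:upper}. To put the factor in perspective, DD risk $\rho$ requires the mislabeled region to have volume at most $e^{-\Gamma}$ under $u$. The overhead is doubly logarithmic in this accuracy, and it does not depend on the complexity of $\F$.

\subsection{Halfspaces pay the full price}

Let $\X_k$ consist of the vectors in $\{-1,0,1\}^{2k}$ with exactly $k$ nonzero entries, and consider the halfspaces
\begin{align*}
\F_k=\bigl\{f_z: z\in\{-1,1\}^{2k}\bigr\},\qquad f_z(x)=1\{\langle x,z\rangle\ge k\}.
\end{align*}
An input is a pattern with half of its entries masked. It is positive when its visible entries agree with the template $z$. The class is symmetric under signed permutations of the coordinates.

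\begin{restatable}{theorem}{thmhalf}
\label{thm:half}
For the class $\F_k$, some distribution attains DD risk zero with $m=2^{k+2}$ samples. For every learner that uses at most $\frac18 m\log k$ uniform samples, there is a target on which its output $f$ satisfies
\begin{align*}
\rexp(f;u)\ge2^{-k-1}\qquad\text{and}\qquad \rdd(f;\gamma)\ge\min\left\{1,\frac{\gamma}{(k+1)\log2}\right\}
\end{align*}
with probability $1-o(1)$ as $k\to\infty$.
\end{restatable}

We give the proof in Appendix~\ref{app:half}. The better distribution breaks the symmetry by using only two complementary masks, so that two positive examples reveal the template. Uniform sampling finds positive examples equally often, but random masks overlap, and about $\log k$ of them are needed to uncover every coordinate. At $\gamma=(k+1)\log 2$ the separation is between DD risk zero and DD risk one.

The two theorems together determine the price.

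\begin{corollary}
\label{cor:price}
For $\gamma\ge1$, $0<\rho<1/2$ and $\gamma/\rho$ above an absolute constant, $\ \mathrm{price}(\gamma,\rho)=\Theta\bigl(\log(\gamma/\rho)\bigr)$.
\end{corollary}

The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take $k=\lfloor\gamma/(3\rho)\rfloor$ in Theorem~\ref{thm:half}. The DD risk is then at least $\min\{1,3\rho\}>2\rho$.

\section{Mixing training distributions without symmetry}
\label{sec:mixing}

Symmetry enters Theorem~\ref{thm:upper} only to write $u$ as an average of equally good training distributions. We now consider any class and any finite family of sources $p_g$, mixed with weights $w_g\ge0$ that sum to one.

\subsection{A mixture of good sources is nearly as good}

\begin{restatable}{theorem}{thmmix}
\label{thm:mix}
Let $\F\subseteq\{0,1\}^\X$, $\bar p=\sum_g w_gp_g$ and $\eps\in[0,1/4]$. Suppose that every $p_g$ attains $\rexp(\,\cdot\,;\bar p)\le\eps$ with $m$ samples. Then, with any
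\begin{align*}
n\ge C\,m\log\log\bigl(16+\min\{m,1/\eps\}\bigr)
\end{align*}
samples, $\bar p$ attains
\begin{align*}
\rexp(\,\cdot\,;\bar p)\le C\,\eps\left(1+\frac mn\log\frac1\eps\right).
\end{align*}
For $\eps=0$, the minimum is $m$ and the last expression is zero.
\end{restatable}

The bound does not depend on the number of sources. A sample from the mixture may well contain no two points from the same source, so the learners of the sources cannot be simulated. By Theorem~\ref{thm:half}, the double logarithm is needed in terms of both $m$ and $1/\eps$ (take $\eps=0$ or $\eps=4^{-k}$).

The proof, in Appendix~\ref{app:mix}, follows the moments of the number of hypotheses that are consistent with a sample. Consider $\eps=0$ and let $a\approx\log m$. The \textit{first} moment is a convex function of the training distribution, so mixing can only decrease it. Unfortunately, the success of a source does not control that moment. We show that it does control the moment of order $1/a$. The key step is that each batch of $O(m)$ examples from the mixture doubles the order of the moment under control. After $\log_2a$ batches the order is one and convexity applies. This leaves $O(a)$ nats of uncertainty, which $O(\log a)$ further batches remove.

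\subsection{The loss in accuracy cannot be avoided}

The term $\frac mn\log\frac1\eps$ may look like an artifact of the proof. It is necessary whenever it dominates, even for symmetric classes.

\begin{restatable}{theorem}{thmacc}
\label{thm:acc}
There are arbitrarily small $\eps>0$, each with an integer $m$, such that for every $n$ with $m\le n\le c\,m\log(1/\eps)$ some symmetric class has the following properties. Some distribution attains $\rexp(\,\cdot\,;u)\le\eps$ with $m$ samples. For every learner that uses $n$ uniform samples, there is a target on which its output $f$ satisfies
\begin{align*}
\rexp(f;u)\ge c\,\eps\,\frac mn\log\frac1\eps
\end{align*}
with probability $1-o(1)$ as $\eps\to0$.
\end{restatable}

The construction can be found in Appendix~\ref{app:acc}. It hides a description of the target in a sparse pattern of flipped labels. A concentrated training distribution can decode the pattern, whereas to a uniform sample it is pure noise.

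\subsection{Pitfalls}

Theorem~\ref{thm:upper} needs its symmetry assumption. Let $\F$ consist of two classifiers that differ at a single point, and let $\gamma=\log|\X|$. One example at that point identifies the target, while $e^\gamma/3$ uniform examples are needed to attain any DD risk below one.

It also matters that the competitor samples independently. The class of all classifiers is learned from a list of the $|\X|$ points, but it takes order $|\X|\log|\X|$ uniform draws to see them all.

Finally, our results concern noiseless binary labels and a fixed confidence level. They are statements about information, and we make no claim that the learner of Theorem~\ref{thm:mix} is efficient.

\section{Conclusion}

The optimality of uniform training does not carry over exactly to learning with an inductive bias, even when the bias treats all inputs alike. It carries over up to a factor $\Theta(\log(\gamma/\rho))$ in sample size. The reason is that the sample complexity of identification is quasi-convex in the training distribution up to a tight doubly logarithmic factor. Whether the same law holds under label noise remains open.

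\clearpage
\appendix

\section{Related work}
\label{app:related}

\textbf{Diverse and robust risk.} The DD risk~\cite{loukas} is a distributionally robust risk over a Kullback--Leibler ball around $u$. Under the zero-one loss, such risks are monotone functions of the error at the center of the ball~\cite{hu}. Inequality~\eqref{eq:convert} below is a form of this known relation, which is also analyzed in~\cite[Section~3.2]{loukas}. Aigner-Horev et al.~\cite{aigner} study the sample complexity of robust learning over Cressie--Read balls when the data come from the center. Our question is whether the center is the right place to draw from.

\textbf{Choosing the training distribution.} Gonz\'alez and Abu-Mostafa~\cite{gonzalez} observed that a mismatched training distribution can beat the matched one. Medvedev et al.~\cite{medvedev} quantify the gain when the components of the test distribution have unequal weights or learning curves. In our setting there is no such imbalance to exploit, and all of the gain comes from breaking a symmetry.

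\textbf{Optimality of uniform sampling.} The closest result is that of Kova\v{c}evi\'c~\cite[Theorem~5.1]{kovacevic}. In a matroid with a transitive automorphism group, uniform sampling maximizes every upper tail of the rank of an i.i.d.\ sample. Hence uniform training is exactly optimal for identifying a member of a symmetric class that is a linear space over $\mathbb{F}_2$. Concavity of the expected rank under Poisson sampling was shown earlier by Dughmi et al.~\cite{dughmi}. We use the same averaging over the group as~\cite{kovacevic}. Theorem~\ref{thm:half} shows that the conclusion fails by an unbounded factor for nonlinear classes, and Theorem~\ref{thm:mix} gives its sharp replacement.

\textbf{What standard arguments give.} The covering method of Benedek and Itai~\cite{benedek}, applied to the set $\W$ of Appendix~\ref{app:mix}, gives error $O(\eps)$ from $O(m/\eps)$ samples of the mixture. This is an overhead of $e^{\gamma/\rho}$. For $\eps=0$, one can instead let the posterior entropy decay geometrically from its initial value $O(m)$, which takes $O(m\log m)$ samples. That is the argument behind the correlation gap of submodular functions~\cite{calinescu,agrawal}, applied to the information gain~\cite{haussler}. We use it as the last stage of our proof. The improvement comes from Lemma~\ref{lem:entropy}, which lets that stage start from entropy $O(\log m)$.

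\textbf{Techniques.} Lemma~\ref{lem:sprinkle} is a one-sided relative of reverse hypercontractivity~\cite{borell,mossel}. Using such inequalities to enlarge decoding sets is an idea of Liu et al.~\cite{liu}, and forward hypercontractivity for monotone Poisson functionals appears in~\cite{nourdin}. Letting an exponent grow along a semigroup, as in Lemma~\ref{lem:double}, goes back to Gross~\cite{gross}. The ordering in Lemma~\ref{lem:start} is built as in recursive teaching~\cite{zilles}. The construction for Theorem~\ref{thm:acc} borrows from secret sharing~\cite{shamir} and from the codes of Kautz and Singleton~\cite{kautz}.

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\thmupper*

\begin{proof}
We first relate the two risks. If $r=\rexp(f;u)\in(0,1)$ and $R=\rdd(f;\gamma)$, then
\begin{align}
R\ge\min\left\{1,\frac{\gamma}{\log(1/r)}\right\}
\qquad\text{and}\qquad
R\log\frac{R}{er}\le\gamma .
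\label{eq:convert}
\end{align}
Both follow from $H(u)-H(q)=D_{\mathrm{KL}}(q\|u)$. For the first, mix the uniform distribution on the error set, with weight $s$, and $u$, with weight $1-s$. The risk is at least $s$, and by convexity the divergence is at most $s\log(1/r)$. For the second, data processing gives $\gamma\ge R\log\frac Rr+(1-R)\log\frac{1-R}{1-r}$, and the last term is at least $-R$.

Suppose that $p$ attains DD risk $\rho$ with $m$ samples. By~\eqref{eq:convert}, it attains $\rexp(\,\cdot\,;u)\le\eps:=e^{-\Gamma}$. For $g\in G$, let $p_g$ be the law of $g(x)$ when $x\sim p$. An example $(g(x),f^*(g(x)))$ from $p_g$ gives an example $(x,(f^*\circ g)(x))$ from $p$, and $f^*\circ g\in\F$. Running the learner for $p$ and composing its output with $g^{-1}$ shows that $p_g$ also attains $\rexp(\,\cdot\,;u)\le\eps$ with $m$ samples. By transitivity, the average of the $p_g$ over $G$ is $u$.

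By Theorem~\ref{thm:mix}, $O(m\log\Gamma)$ uniform samples therefore attain $r=O(\Gamma e^{-\Gamma})$. If the corresponding DD risk $R$ exceeds $\rho$, then $R\ge1/\Gamma$ because $\gamma\ge1$. In that case~\eqref{eq:convert} gives, for large $\Gamma$,
\begin{align*}
R\le\frac{\gamma}{\log(1/(e\Gamma r))}\le\frac{\gamma}{\Gamma-2\log\Gamma-O(1)}\le\rho\left(1+\frac{3\log\Gamma}{\Gamma}\right).
\end{align*}
The claim about risk zero follows in the same way from Theorem~\ref{thm:mix} with $\eps=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:half}}
\label{app:half}

\thmhalf*

\begin{proof}
\textbf{A good distribution.} Let $p$ be uniform on the $2^{k+1}$ points whose support is $\{1,\dots,k\}$ or $\{k+1,\dots,2k\}$. Exactly two of these points are positive, and their sum is $z$. The probability that $m$ draws miss at least one of the two is at most $2e^{-2}<1/3$.

\textbf{Uniform samples.} Draw $z$ uniformly and put $t=\frac23\log k$. Give the learner a Poisson number of uniform examples with mean $t2^k$. With probability $1-o(1)$ there are at least $\frac18m\log k=2^{k-1}\log k$ of them, so it suffices to prove the claim for this sample.

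The number $j$ of positive examples is Poisson with mean $t$, and their supports are independent uniform $k$-subsets. With probability $1-o(1)$ we have $j\le\frac34\log k$. Let $N_i$ be the set of inputs that have $x_i=-z_i$ and agree with $z$ on the rest of their support. The sets $N_i$ have mass $2^{-k-1}$ each, and they are disjoint from each other and from the positive inputs.

Call coordinate $i$ \textit{hidden} if no positive example has $i$ in its support and no example lies in $N_i$. Flipping a hidden coordinate of $z$ changes no observed label. Given $z$ and $j$, each coordinate is hidden with probability $2^{-j}e^{-t/2}$. These events are pairwise nonpositively correlated, because a random support avoids two given coordinates with probability at most $1/4$, and Poisson counts in disjoint sets are independent. For $j\le\frac34\log k$, the number of hidden coordinates thus has mean at least
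\begin{align*}
2k\cdot k^{-(3\log2)/4}\cdot k^{-1/3}\ge k^{1/8}
\end{align*}
and variance at most its mean. By Chebyshev's inequality, with probability $1-o(1)$ at least $k^{1/8}/2$ hypotheses are consistent with the sample. The posterior is uniform on the consistent hypotheses.

If $z_i\ne z_i'$, then every input with $x_i\neq0$ that is positive for one of $f_z,f_{z'}$ is negative for the other. Distinct hypotheses therefore differ on mass at least $2^{-k}$, and any output has error below $2^{-k-1}$ for at most one of them. So $\rexp(f;u)\ge2^{-k-1}$ with probability $1-o(1)$ on average over $z$, and hence for some $z$. The bound on the DD risk follows from~\eqref{eq:convert}.
\end{proof}

\section{Proof of Theorem~\ref{thm:mix}}
\label{app:mix}

\thmmix*

We work with Poisson samples. For a finite measure $\nu$ on $\X$, let $\Pi(\nu)$ be the random set that contains each $x$ independently with probability $1-e^{-\nu(x)}$. It is the set of points seen in a Poisson number, with mean $\nu(\X)$, of independent draws from $\nu/\nu(\X)$. Taking the union of independent such sets adds their measures. Write $S+x$ for $S\cup\{x\}$. For every set function $\phi$, direct differentiation gives
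\begin{align}
\frac{d}{dt}\,\E\,\phi(\Pi(t\nu))=\sum_x\nu(x)\,\E_{S\sim\Pi(t\nu)}\bigl[\phi(S+x)-\phi(S)\bigr].
\label{eq:derivative}
\end{align}

Let $\W$ be a maximal subset of $\F$ whose members pairwise differ on $\bar p$-mass more than $2\eps$. Every $f\in\F$ is within distance $2\eps$ of $\W$, and any classifier is within distance $\eps$ of at most one member of $\W$. Rounding the outputs of the assumed learners to $\W$ gives the following property.
\begin{quote}
(I) For every $g$, some learner recovers each target in $\W$ exactly, with probability at least $2/3$, from $m$ labeled draws from $p_g$.
\end{quote}
Since $m$ given inputs have at most $2^m$ labelings, (I) implies $|\W|\le\frac32\,2^m$.

We need three lemmas, the first of which carries most of the work. In the first two, $W$ is a random member of $\W$ with an arbitrary law $\pi$, independent of the sampled inputs.

\begin{lemma}
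\label{lem:entropy}
Let $a=2^J$ for an integer $J\ge2$, and let $U\sim\Pi(4(J+1)m\bar p)$. Then
\begin{align*}
H\bigl(W\mid U,\,W|_U\bigr)\le20a+7\cdot2^{-a}m .
\end{align*}
\end{lemma}

\begin{lemma}
\label{lem:gain}
We have $\ m\sum_x\bar p(x)H(W(x))\ge\max\bigl\{\frac23H(W)-1,\ \frac13\bigl(1-\max_f\pi(f)\bigr)\bigr\}$.
\end{lemma}

\begin{lemma}
\label{lem:select}
Suppose that a list of $L$ classifiers contains one of expected risk at most $r$ under some distribution. Choose a member with the fewest mistakes on $n'$ fresh examples from that distribution. With probability at least $0.9$, its expected risk is at most $40r+8\log(20L)/n'$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:entropy} and~\ref{app:aux}.

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
There are finitely many targets and finitely many deterministic learners. By the minimax theorem, it suffices to fix a prior on $f^*$ and to succeed with probability $0.7$ under that prior.

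Let $W\in\W$ be a nearest point to $f^*$, with ties broken in a fixed way. Let $h$ be the binary entropy function, and put $\beta=h(2\eps)$ and $e_x=\PP(W(x)\ne f^*(x))$. Then $\eps\le\beta\le4\eps\log(1/\eps)$, and concavity gives $\sum_x\bar p(x)h(e_x)\le\beta$. Let $a=2^J$ be the least power of two with $a\ge4$ and $2^a\ge\min\{m,1/\eps\}$. Then $2^{-a}m\le1+m\beta$, and the assumption on $n$ says that $n$ is at least a large multiple of $m\log a$.

Let $Z_t$ consist of $U_t\sim\Pi(tm\bar p)$ together with its labels under $f^*$, and set $\Phi(t)=H(W\mid Z_t)$.

\textbf{The first stage.} Given $Z_t$, the labels of $W$ on $U_t$ have entropy at most $\sum_x\PP(x\in U_t)h(e_x)\le tm\beta$. At time $t_0=4(J+1)\le4a$, Lemma~\ref{lem:entropy} and the chain rule therefore give
\begin{align*}
\Phi(t_0)\le20a+7(1+m\beta)+4am\beta\le22a(1+m\beta).
\end{align*}

\textbf{Geometric decay.} By~\eqref{eq:derivative}, $\Phi'(t)=-m\sum_x\bar p(x)\,I(W;f^*(x)\mid Z_t)$. Moreover,
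\begin{align*}
I(W;f^*(x)\mid Z_t)\ge I(W(x);f^*(x)\mid Z_t)\ge H(W(x)\mid Z_t)-h(e_x).
\end{align*}
Let $\mathrm{err}(t)$ be the error probability of the best guess of $W$ from $Z_t$. It is nonincreasing in $t$. Applying Lemma~\ref{lem:gain} to the posterior law of $W$ and averaging, we obtain
\begin{align}
\Phi'(t)\le-\tfrac23\Phi(t)+1+m\beta
\qquad\text{and}\qquad
\Phi'(t)\le-\tfrac13\mathrm{err}(t)+m\beta .
\label{eq:ode}
\end{align}
At time $t_1=t_0+\frac32\log a$, the first inequality gives
\begin{align*}
\Phi(t_1)\le\Phi(t_0)/a+\tfrac32(1+m\beta)\le24(1+m\beta).
\end{align*}
The learner uses half of its examples to simulate $Z_t$ for $t=t_1$ or $t=t_1+750$, according to the case below. Both times are $O(\log a)$. By Markov's inequality, it runs out of examples with probability at most $0.1$.

\textbf{The case $m\beta\le1/30$.} Here $\Phi(t_1)\le25$. Integrating the second inequality in~\eqref{eq:ode} and using $\Phi\ge0$ gives
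\begin{align*}
\mathrm{err}(t_1+750)\le\frac{3\cdot25}{750}+3m\beta\le0.2 .
\end{align*}
So the learner finds $W$ with probability at least $0.7$, and $\rexp(W;\bar p)\le2\eps$. This covers $\eps=0$.

\textbf{The case $m\beta>1/30$.} Put $R=240(1+m\beta)=O(m\beta)$. The learner lists the members of $\W$ whose posterior probability given $Z_{t_1}$ is at least $e^{-R}$. There are at most $e^R$ of them. Since $\Phi(t_1)$ is the expected negative logarithm of the posterior probability of $W$, the list contains $W$ with probability at least $0.9$. Apply Lemma~\ref{lem:select} with the other half of the examples. With overall probability at least $0.7$, the risk of the output is
\begin{align*}
O\left(\eps+\frac Rn\right)=O\left(\eps+\frac mn\,\eps\log\frac1\eps\right),
\end{align*}
as claimed.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}
\label{app:entropy}

For $V\subseteq\W$, $f\in V$ and $S\subseteq\X$, let $V[S,f]$ be the set of members of $V$ that agree with $f$ on $S$. For fixed $S$, these sets partition $V$ into \textit{cells}. If $f$ is uniform in $V$, then given its labels on $S$ it is uniform in its cell. For $\theta>0$, define
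\begin{align*}
M_\theta(f,V)=\sum_gw_g\,\E_{S\sim\Pi(4mp_g)}\,|V[S,f]|^\theta .
\end{align*}
This is at least one, and it can only decrease when $V$ shrinks. We call $V$ \textit{$(\theta,\ell)$-tame} if
\begin{align*}
\frac1{|K|}\sum_{f\in K}M_\theta(f,K)\le e^\ell\qquad\text{for every nonempty }K\subseteq V .
\end{align*}
Throughout, $\mu=4m\bar p$. The next two lemmas supply a tame starting point and a way to double $\theta$. They are proved in Appendices~\ref{app:start} and~\ref{app:double}.

\begin{lemma}
\label{lem:start}
For every integer $a\ge4$, the set $\W$ is $(1/a,\ell_0)$-tame with $\ell_0=\log6+2^{-a}m/a$.
\end{lemma}

\begin{lemma}
\label{lem:double}
Let $V$ be $(\theta,\ell)$-tame, let $f$ be uniform in $V$, and let $U\sim\Pi(\mu)$ be independent of $f$. Then $\E\,M_{2\theta}(f,V[U,f])\le e^{2\ell}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
\textbf{Uniform laws.} Suppose first that $W$ is uniform on a set $V_0\subseteq\W$. Write $U$ as the union of independent batches $U_1,\dots,U_{J+1}\sim\Pi(\mu)$, and put $\theta_j=2^j/a$. After each of the first $J$ batches we reveal one nonnegative integer $\ell_j$ as side information. Specifically, for $j=1,\dots,J$, let
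\begin{align*}
K_j=V_{j-1}[U_j,W],\qquad
\ell_j=\lceil\log M_{\theta_j}(W,K_j)\rceil,\qquad
V_j=\{f\in K_j:\lceil\log M_{\theta_j}(f,K_j)\rceil=\ell_j\}.
\end{align*}
Given the first $j$ labeled batches and $\ell_1,\dots,\ell_j$, the set $V_j$ is determined and $W$ is uniform in it. The set $V_j$ is also $(\theta_j,\ell_j)$-tame. For $j=0$ this is Lemma~\ref{lem:start}. For $j\ge1$ it holds because $M_{\theta_j}(f,K)\le M_{\theta_j}(f,K_j)\le e^{\ell_j}$ whenever $f\in K\subseteq V_j$.

Lemma~\ref{lem:double} and Jensen's inequality, applied conditionally on the past, give $\E\ell_j\le2\,\E\ell_{j-1}+1$. Hence
\begin{align*}
\E\ell_j+1\le2^j(\ell_0+1).
\end{align*}

We have now reached $\theta_J=1$, where convexity of the exponential lets us replace the sources by their mixture. For every $f\in V_J$,
\begin{align*}
\E_{U_{J+1}}|V_J[U_{J+1},f]|=\sum_{f'\in V_J}e^{-\mu(f'\ne f)}
\le\sum_gw_g\sum_{f'\in V_J}e^{-4mp_g(f'\ne f)}=M_1(f,V_J)\le e^{\ell_J}.
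\end{align*}
So the entropy of $W$ given all labeled batches and all side information is at most $\E\ell_J$.

It remains to pay for the side information. Comparing the law of $\ell_j$ with the distribution $(2^{-i-1})_{i\ge0}$ shows that $H(\ell_j)\le\E\ell_j+1$. By the chain rule,
\begin{align}
\E\log|V_0[U,W]|=H(W\mid U,W|_U)\le\E\ell_J+\sum_{j=1}^JH(\ell_j)\le3a(\ell_0+1)\le9a+3\cdot2^{-a}m .
\label{eq:uniformlaw}
\end{align}

\textbf{General laws.} Let $B=\lfloor\log_2(1/\pi(W))\rfloor$. Then $\E B\le\log_2|\W|\le m+1$. The geometric law maximizes entropy on the nonnegative integers for a given mean, so
\begin{align*}
H(B)\le1+\log(m+2)\le1+\log3+a\log2+2^{-a}m\le2a+2^{-a}m .
\end{align*}
Let $\W_b$ be the set of values of $W$ for which $B=b$. Given $B=b$, each of them has probability at most $2/|\W_b|$. Therefore $H(W\mid B,U,W|_U)\le\E\log|\W_B[U,W]|$ is at most twice the right-hand side of~\eqref{eq:uniformlaw}. Adding $H(B)$ completes the proof.
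\end{proof}

\subsection{Proof of Lemma~\ref{lem:start}}
\label{app:start}

This is where we use that the sources are sampled independently. The following inequality says that a Poisson sample, enlarged by a constant factor, is very rarely far from a likely increasing event.

\begin{lemma}
\label{lem:sprinkle}
Let $a\ge4$ be an integer, $\theta=1/a$ and $\eta=2^{-a}$. Let $A$ be a family of subsets of $\X$ that is closed under taking supersets and has $\PP(\Pi(\nu)\in A)>0$. Put $\psi(S)=\PP_{D\sim\Pi(\eta\nu)}(S\cup D\in A)$. Then
\begin{align*}
\E_{S\sim\Pi(4\nu)}\,\psi(S)^{-\theta}\le\frac1{\PP(\Pi(\nu)\in A)} .
\end{align*}
\end{lemma}

\begin{proof}
Let $\phi=\max\{1_A,\delta\}$ with $\delta\in(0,1)$. For $s\in[0,1]$ and $T\subseteq\X$, define
\begin{align*}
v_s(T)=\Bigl(\E\,\phi\bigl(T\cup\Pi((1-s)\nu)\bigr)^\theta\Bigr)^{1/\theta},\qquad
\psi_s(T)=\E\,v_s\bigl(T\cup\Pi(s\eta\nu)\bigr),\qquad
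\Psi(s)=\E\,\psi_s\bigl(\Pi(4s\nu)\bigr)^{-\theta}.
\end{align*}
Both $v_s$ and $\psi_s$ are positive and increasing in $T$. We have $\Psi(0)\le1/\PP(\Pi(\nu)\in A)$, and $\Psi(1)$ increases to the left-hand side of the claim as $\delta\downarrow0$. It thus suffices to show that $\Psi'\le0$.

Let $\kappa(z)=\eta(z-1)-(z^\theta-1)/\theta$, which is convex, and write $T'=T\cup\Pi(s\eta\nu)$. We apply~\eqref{eq:derivative} twice, and then Jensen's inequality with the weights $v_s(T')/\psi_s(T)$:
\begin{align*}
\partial_s\psi_s(T)=\sum_x\nu(x)\,\E\left[v_s(T')\,\kappa\!\left(\frac{v_s(T'+x)}{v_s(T')}\right)\right]
\ge\sum_x\nu(x)\,\psi_s(T)\,\kappa\!\left(\frac{\psi_s(T+x)}{\psi_s(T)}\right).
\end{align*}
Now let $S\sim\Pi(4s\nu)$ and $y_x=(\psi_s(S+x)/\psi_s(S))^\theta\ge1$. Using~\eqref{eq:derivative} once more,
\begin{align*}
\Psi'(s)&\le\sum_x\nu(x)\,\E\Bigl[\psi_s(S)^{-\theta}\bigl(-\theta\kappa(y_x^a)+4(y_x^{-1}-1)\bigr)\Bigr]\\
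&=\sum_x\nu(x)\,\E\Bigl[\psi_s(S)^{-\theta}\bigl((y_x-1)(1-4/y_x)-\theta\eta(y_x^a-1)\bigr)\Bigr].
\end{align*}
The inner bracket is nonpositive when $y_x\le4$. It is also nonpositive when $y_x>4$, because then $y_x^a-1\ge4^{a-1}(y_x-1)$ and $\theta\eta\,4^{a-1}=2^a/(4a)\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Fix $g$, put $\nu=mp_g$, and let $\theta$ and $\eta$ be as in Lemma~\ref{lem:sprinkle}.

We first turn successful learning into an increasing event. Let $V\subseteq\W$ be nonempty, let $f$ be uniform in $V$, and let $S$ consist of $m$ draws from $p_g$. Property~(I) gives
\begin{align*}
\tfrac23\le\E\,|V[S,f]|^{-1}\le\tfrac12+\tfrac12\,\PP\bigl(V[S,f]=\{f\}\bigr).
\end{align*}
A Poisson variable with integer mean $m$ is at least $m$ with probability at least $1/2$. So some $f\in V$ satisfies $\PP(V[\Pi(\nu),f]=\{f\})\ge1/6$. Starting from $V=\W$, place such an $f$ last, remove it, and repeat. This orders $\W$ so that, for every $f$, the family
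\begin{align*}
A_f=\{S:\text{ every predecessor of }f\text{ differs from }f\text{ somewhere on }S\}
\end{align*}
has $\PP(\Pi(\nu)\in A_f)\ge1/6$. Let $\psi_f$ be the function of Lemma~\ref{lem:sprinkle} for $A_f$.

Now let $K\subseteq\W$ be nonempty, fix $S$, and let $K'$ be a cell of $K$ under $S$. If $f\neq f'$ lie in $K'$ and $S\cup D\in A_f\cap A_{f'}$, then $f$ and $f'$ differ on $D$, since one of them precedes the other. Hence
\begin{align*}
\sum_{f\in K'}\psi_f(S)\le\E_{D\sim\Pi(\eta\nu)}2^{|D|}\le e^{\eta m}.
\end{align*}
By convexity of $y\mapsto y^{-\theta}$, it follows that $|K'|^{1+\theta}\le e^{\theta\eta m}\sum_{f\in K'}\psi_f(S)^{-\theta}$. We sum over the cells, take the expectation over $S\sim\Pi(4\nu)$, and apply Lemma~\ref{lem:sprinkle}:
\begin{align*}
\frac1{|K|}\sum_{f\in K}\E\,|K[S,f]|^\theta\le6\,e^{\theta\eta m}=e^{\ell_0}.
\end{align*}
Averaging over $g$ proves the lemma.
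\end{proof}

\subsection{Proof of Lemma~\ref{lem:double}}
\label{app:double}

For nonempty $K\subseteq\W$, let $P_x(y)$ be the fraction of $K$ that gives $x$ the label $y$, and put
\begin{align*}
d_\theta(x,K)=1-P_x(0)^{1+\theta}-P_x(1)^{1+\theta}.
\end{align*}
This is nondecreasing in $\theta$. For $f$ uniform in $K$, revealing $f(x)$ multiplies $|K|^\theta$ by $1-d_\theta(x,K)$ in expectation. We first show that a Poisson sample cannot shrink $|K|^\theta$ faster than these one-point rates suggest.

\begin{lemma}
\label{lem:renyi}
Let $f$ be uniform in $K$, let $S\sim\Pi(\nu)$ be independent of $f$, and put $\Delta=\sum_x\nu(x)d_\theta(x,K)$. Then $\E\,|K[S,f]|^\theta\ge|K|^\theta e^{-\Delta}$.
\end{lemma}

\begin{proof}
Generate $S$ from a sequence $x_1,\dots,x_N$ of Poisson length. For any function $b$ on $\X$ we have $\E\prod_ib(x_i)=\exp(-\sum_x\nu(x)(1-b(x)))$. For $y\in\{0,1\}^N$, let $\sigma(y)$ be the fraction of $K$ that labels the sequence by $y$, and let $\omega(y)=\prod_iP_{x_i}(y_i)$. We must show that $Y:=\E\sum_y\sigma(y)^{1+\theta}$ is at least $e^{-\Delta}$. The product formula and Jensen's inequality give
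\begin{align*}
\E\sum_y\omega(y)^{1+\theta}=e^{-\Delta},\qquad
\E\sum_y\sigma(y)\,\omega(y)^\theta=\E_f\exp\Bigl(-\sum_x\nu(x)\bigl(1-P_x(f(x))^\theta\bigr)\Bigr)\ge e^{-\Delta}.
\end{align*}
By H\"older's inequality, $e^{-\Delta}\le Y^{1/(1+\theta)}e^{-\Delta\theta/(1+\theta)}$, which rearranges to $Y\ge e^{-\Delta}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
Apply Lemma~\ref{lem:renyi} with $\nu=4mp_g$ and average over $g$. By Jensen's inequality and tameness, $|K|^\theta\exp(-\sum_x\mu(x)d_\theta(x,K))\le e^\ell$. In other words,
\begin{align}
\sum_x\mu(x)\,d_\theta(x,K)\ge\theta\log|K|-\ell\qquad\text{for every nonempty }K\subseteq V .
\label{eq:drift}
\end{align}
This inequality involves only the mixture, and it lets the exponent grow as examples from the mixture arrive. Fix a nonempty $K\subseteq V$ and let $f$ be uniform in $K$. For $s\in[0,1]$, put
\begin{align*}
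K_s=K[\Pi(s\mu),f],\qquad\lambda_s=(1+s)\theta,\qquad\Lambda(s)=\E\,|K_s|^{\lambda_s}.
\end{align*}
Given the sample and its labels, $f$ is uniform in $K_s$. By~\eqref{eq:derivative}, followed by $d_{\lambda_s}\ge d_\theta$ and~\eqref{eq:drift},
\begin{align*}
\Lambda'(s)=\E\Bigl[|K_s|^{\lambda_s}\Bigl(\theta\log|K_s|-\sum_x\mu(x)\,d_{\lambda_s}(x,K_s)\Bigr)\Bigr]\le\ell\,\Lambda(s).
\end{align*}
Integrating from $0$ to $1$ gives
\begin{align}
\E\,|K[U,f]|^{2\theta}\le e^\ell\,|K|^\theta .
\label{eq:hyper}
\end{align}

Finally, we exchange the order in which the source sample and the mixture sample are revealed. Let $f$ be uniform in $V$, draw $g$ with probability $w_g$, and draw $S\sim\Pi(4mp_g)$. Apply~\eqref{eq:hyper} to the cell $K=V[S,f]$, in which $f$ is conditionally uniform. Using tameness once more, we conclude that
\begin{align*}
\E\,M_{2\theta}(f,V[U,f])=\E\,|V[S\cup U,f]|^{2\theta}\le e^\ell\,\E\,|V[S,f]|^\theta\le e^{2\ell},
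\end{align*}
as claimed.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:gain} and~\ref{lem:select}}
\label{app:aux}

Both arguments are standard.

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Fix $g$. Let $\hat W$ be the output of the learner in~(I), and let $Q$ be its marginal law. Subadditivity of entropy gives $I(W;\hat W)\le m\sum_xp_g(x)H(W(x))$. Given $W=f$, the event $\hat W=f$ has probability at least $2/3$. By data processing, the conditional law of $\hat W$ has divergence at least $\frac23\log(1/Q(f))-\log2$ from $Q$. Hence
\begin{align*}
I(W;\hat W)\ge\tfrac23\sum_f\pi(f)\log\frac1{Q(f)}-\log2\ge\tfrac23H(W)-1 .
\end{align*}
Averaging over $g$ gives the first bound.

For distinct $f,f'\in\W$, the laws of the output are at total variation distance at least $1/3$. The sample must therefore hit $\{f\ne f'\}$ with at least that probability. So $mp_g(f\ne f')\ge1/3$ for all $g$, and the same holds for $\bar p$. Let $W'$ be an independent copy of $W$. Since $h(q)\ge2q(1-q)$,
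\begin{align*}
m\sum_x\bar p(x)H(W(x))\ge m\,\E\,\bar p\bigl(\{x:W(x)\ne W'(x)\}\bigr)\ge\tfrac13\PP(W\ne W')\ge\tfrac13\bigl(1-\max_f\pi(f)\bigr),
\end{align*}
which is the second bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Put $r'=40r+8\log(20L)/n'$. By Markov's inequality, with probability at least $0.95$ the good classifier makes at most $20rn'\le r'n'/2$ mistakes. By the Chernoff bound, a classifier of risk above $r'$ makes at most $r'n'/2$ mistakes with probability at most $e^{-r'n'/8}\le1/(20L)$. A union bound finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:acc}}
\label{app:acc}

\thmacc*

\begin{proof}
\textbf{The class.} Take $c=1/40000$. Let $Q$ be a large prime, and set
\begin{align*}
\eps=41/Q,\qquad m=4Q^2,\qquad d=\lfloor Q/4\rfloor,\qquad s=\lfloor(d-2)\log_2Q\rfloor,\qquad T=2n,\qquad B=n^3 .
\end{align*}
For large $Q$ we have $\frac13Q\log Q\le s\le T$.

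The group $\mathbb{F}_Q^2$ acts on the polynomials of degree less than $d$ over $\mathbb{F}_Q$ by $P\mapsto P(\cdot+v_0)-y_0$. There are at least $Q^{d-2}\ge2^s$ orbits, so we can assign distinct orbits $O_\tau$ to the strings $\tau\in\{0,1\}^s$. We view $\tau$ as a function on $\mathbb{Z}_T$ that vanishes outside the window $\{1,\dots,s\}$. On $\X=\mathbb{Z}_T\times\mathbb{F}_Q\times\mathbb{F}_Q\times\mathbb{Z}_B$, let $\F$ consist of the classifiers
\begin{align*}
f(i,v,y,b)=\tau(i+i_0)\oplus1\{P_b(v)=y\},
\end{align*}
where $\tau\in\{0,1\}^s$, $i_0\in\mathbb{Z}_T$, and $P_b\in O_\tau$ for every $b\in\mathbb{Z}_B$. The class is invariant under all translations of $\X$, so it is symmetric.

\textbf{A good distribution.} Let $p$ be the equal mixture of $u$ and the uniform distribution on the slice $\{i=0,\,b=0\}$. The learner can sample the component of each example from its conditional law given the input, so we may treat the components as known.

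Each of the $Q^2$ points of the slice is missed by the second component with probability at most $e^{-2}$, and these events are pairwise nonpositively correlated. By Chebyshev's inequality, with probability $1-o(1)$ that component reveals more than half of the slice and more than half of the graph of $P_0$, while the first component supplies at least $Q^2$ uniform examples.

The majority label among the distinct revealed points of the slice is then $\tau(i_0)$. The points with the other label lie on the graph of $P_0$, and there are more than $Q/2\ge d$ of them. They determine $P_0$, and hence $\tau$. One of the $T$ shifts of $\tau$, viewed as a classifier on $\X$, has risk $1/Q$ under $u$. By Lemma~\ref{lem:select}, the uniform examples select a shift of risk at most
\begin{align*}
\frac{40}{Q}+\frac{8\log(20T)}{Q^2}\le\eps,
\end{align*}
where we used $\log T=O(\log Q)$. The overall success probability is at least $0.9-o(1)$.

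\textbf{Uniform samples.} Take $i_0=0$, draw $\tau$ uniformly, and draw the $P_b$ independently and uniformly from $O_\tau$. With probability $1-o(1)$, the $n$ inputs have distinct values of $b$. The number of inputs whose coordinate $i$ lies in the window is binomial with mean $s/2$. So, with probability $1-o(1)$, at least $s/4$ positions of the window are not sampled. Condition on inputs with these two properties.

Each orbit is closed under adding constants, so $P_b(v)$ is uniform in $\mathbb{F}_Q$ whatever $\tau$ is. The $n$ bits $1\{P_b(v)=y\}$ at the sampled inputs are thus independent Bernoulli$(1/Q)$ variables, independent of $\tau$. Given the labeled sample, the unsampled entries of $\tau$ remain independent fair bits.

Condition also on the labels and on the output $f$. For each unsampled position $i$ of the window, with probability at least $1/2$ the output differs from $\tau(i)$ on at least half of the inputs with first coordinate $i$. These events are independent, so with probability $1-o(1)$ at least $s/10$ of them occur. Then $f$ differs from $\tau$ on mass at least $s/(20T)$, whereas the target differs from $\tau$ on mass $1/Q$. Since $\frac mn\log Q\ge1/c$, we obtain
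\begin{align*}
\rexp(f;u)\ge\frac{s}{40n}-\frac1Q\ge\frac mn\cdot\frac{\log Q}{480\,Q}-\frac1Q\ge\frac mn\cdot\frac{\log Q}{960\,Q}\ge c\,\eps\,\frac mn\log\frac1\eps .
\end{align*}
This holds with probability $1-o(1)$ on average over the target, and hence for some target.
\end{proof}

\end{document}
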